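# Exactly optimal discrete kernels for Pólya frequency count distributions

Claude

*Autonomous unpublished manuscript*

**Abstract** Discrete parabolic kernels have been recommended for count data because they minimise an approximation of the mean integrated squared error. We study the kernel that minimises the exact error, summed over the integers, among all probability kernels applied by convolution. Let the target be a non-degenerate, non-geometric Pólya frequency distribution of order three, or a negative binomial distribution with shape larger than one. We show that the three-point parabolic kernel is then the exact minimiser if and only if the sample size reaches an explicit threshold. Order two, that is log-concavity, does not suffice. For Pólya frequency distributions of all orders, such as the Poisson and binomial, we solve the problem at every sample size. The optimal window never widens as the sample grows, and it shrinks at the smallest roots of explicit real-rooted polynomials. Finally, whenever the three-point kernel is eventually optimal, cross-validation over all probability kernels almost surely selects a three-point kernel for all large samples.

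**Keywords** Discrete kernel · Exact squared error · Total positivity · Sturm sequence · Cross-validation

**Mathematics Subject Classification (2020)** 62G07 · 62G05 · 15B48

## 1 Introduction

A probability mass function (pmf) $f$ on $\mathbb Z$ can be estimated from independent observations $X_1,\dots,X_n$ by

$$\tilde f_K(x)=\frac1n\sum_{i=1}^nK(x-X_i),\qquad x\in\mathbb Z, \tag{1}$$

where the kernel $K$ is itself a pmf. Many families of discrete kernels are in use (Aitchison and Aitken, 1976; Wang and van Ryzin, 1981; Kokonendji and Senga Kiessé, 2011). The choice of a bandwidth within one family is well documented (Titterington, 1980; Ouyang et al., 2006), and some families have been ranked against each other (Senga Kiessé, 2017).

Senga Kiessé and Durrieu (2020) asked for an optimal discrete kernel. Following Epanechnikov (1969), they minimised $\sum_jK(j)^2$ for a given variance and obtained parabolas on windows $\{-k,\dots,k\}$; see also Chu et al. (2017). Their simulations and applications use the three-point case $k=1$. The argument replaces the bias by a multiple of the kernel variance, which on a lattice is not accurate even to first order in the bandwidth. It also gives no rule for choosing $k$.

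Exact optima are known when negative weights are allowed. Watson and Leadbetter (1963) found the best signed kernel by Fourier analysis, and Cline (1988) characterised the admissible ones. Hall (1981) optimised near-neighbour weights for binary data. To our knowledge, the best *non-negative* kernel has not been identified even for the Poisson distribution. We thus ask: for which count distributions, and from which sample size, is the three-point kernel exactly the best of all probability kernels?

The answer involves the total positivity of the target. Theorem 1 gives a criterion valid for every non-degenerate pmf. Theorem 2 reduces it to one explicit threshold for Pólya frequency distributions of order three, with the geometric distribution as the only exception. It also settles the negative binomial family and shows that the order three is sharp. Theorem 3 determines the optimal kernel below the threshold, for Pólya frequency distributions of all orders.

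Our tools, variation diminution (Karlin, 1968) and Sturm's counting method, are classical. Silverman (1981) applied variation diminution to the kernel, whereas we apply it to the distribution being estimated.

## 2 Discrete kernels and count distributions

Throughout, $f$ is a pmf on $\mathbb Z$ that is not a point mass. A *kernel* is any pmf on $\mathbb Z$, with no condition on its symmetry, support or moments. We write $*$ for convolution, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\ell^2(\mathbb Z)$. Let $I_k=\{-k,\dots,k\}$, let $\delta_j$ be the unit mass at $j$, and put $\delta=\delta_0$. The choice $K=\delta$ in (1) gives the frequency estimator $\tilde f_\delta$.

A pmf $f$ is a *Pólya frequency distribution of order $p$*, or $\mathrm{PF}_p$, if all minors of order at most $p$ of the matrix $(f(x-y))_{x,y\in\mathbb Z}$ are non-negative. It is $\mathrm{PF}_\infty$ if this holds for every $p$. These classes are closed under translation, reflection and convolution. The class $\mathrm{PF}_2$ consists of the log-concave pmfs whose support is an interval (Karlin, 1968, Chapter 8).

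### 2.1 Examples

*Example 1* For $k\ge1$ and $\frac35(1-\frac1k)<h<1$, the kernel of Senga Kiessé and Durrieu (2020) is

$$E_{k,h}(j)=\frac{h}{2k+1}+\frac{3(1-h)(3k^2+3k-1-5j^2)}{(2k-1)(2k+1)(2k+3)},\qquad j\in I_k .$$

These are exactly the symmetric, strictly concave parabolas that are positive on $I_k$ and have mass one. The three-point kernel $E_{1,h}$ has weights $(h/3,\,1-2h/3,\,h/3)$.

*Example 2* The Poisson, binomial and hypergeometric distributions are $\mathrm{PF}_\infty$. So is every sum or difference of independent Bernoulli, Poisson and geometric variables (Karlin, 1968; Pitman, 1997).

*Example 3* The negative binomial pmf with shape $\alpha>0$ and parameter $q\in(0,1)$ is

$$f(x)=\binom{\alpha+x-1}{x}(1-q)^\alpha q^x,\qquad x\ge0 .$$

It is log-concave for $\alpha\ge1$, and $\mathrm{PF}_\infty$ for integer $\alpha$. We call a pmf *geometric* if it is the case $\alpha=1$ up to translation and reflection.

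### 2.2 Mean integrated squared error

Let $r=(r_j)$ be the pmf of $X_1-X_2$, and put

$$m=n-1 .$$

We have $\langle v,r*v\rangle=\|f*v\|^2$. This is positive for every finitely supported $v\ne0$, since the Fourier transform of $f$ does not vanish near the origin.

The integrated squared bias of (1) is $\|f*K-f\|^2$, and its integrated variance is $(\|K\|^2-\|f*K\|^2)/n$. Hence $\mathrm{MISE}(\tilde f_K)=\mathbb E\|\tilde f_K-f\|^2$ equals $r_0+Q_m(K)/n$, where

$$Q_m(K)=\|K\|^2+m\langle K,r*K\rangle-2(m+1)\langle K,r\rangle .$$

From now on, $m$ may be any non-negative real number. The first result is the Kuhn–Tucker condition for this criterion.

**Proposition 1** *For each $m\ge0$, $Q_m$ has a unique minimiser $K_m$ among all kernels. It is symmetric, and it is continuous in $\ell^2$ as a function of $m$ and of $r\in\ell^1$. A kernel $K$ equals $K_m$ if and only if, for some real $c$,*

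$$K=(G_K-c)_+,\qquad\text{where } G_K=(m+1)r-m\,r*K . \tag{2}$$

*In that case $c=\sup(G_K-K)\ge0$.*

All proofs are given in the appendices. The *half-width* of the optimal kernel is $\kappa(m)=\sup\{j:K_m(j)>0\}$, which may be infinite.

For $i,j\ge1$, put

$$b_j=2\delta-\delta_j-\delta_{-j},\qquad t_j=1-r_0+r_j,$$

$$a_{ij}=\tfrac12\langle b_i,r*b_j\rangle=2r_0-2r_i-2r_j+r_{i+j}+r_{i-j}.$$

A symmetric sequence on $I_k$ with sum one can be written $K=\delta-\sum_{j=1}^kw_jb_j$, with $w_j=K(j)$. Its bias is $-\sum_jw_j\,f*b_j$, which is not determined by the variance of $K$. Expanding $Q_m$ gives

$$Q_m(K)=Q_m(\delta)+2\sum_{i,j=1}^k(2+\mathbf 1_{i=j}+ma_{ij})w_iw_j-4\sum_{j=1}^kt_jw_j . \tag{3}$$

Without a sign constraint, (3) is minimised by the unique solution of

$$\sum_{j=1}^k(2+\mathbf 1_{i=j}+ma_{ij})\,w_j=t_i,\qquad i=1,\dots,k. \tag{4}$$

## 3 Exactly optimal kernel

### 3.1 The three-point kernel

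For $j\ge2$, define

$$N_j=3t_j-2t_1=\Pr(|X_1-X_2|\ge2)+3r_j,\qquad D_j=t_1a_{1j}-t_ja_{11}.$$

**Theorem 1** *For every non-degenerate $f$, we have $\kappa(m)\ge1$, with equality if and only if*

$$mD_j\ge N_j\quad\text{for all } j\ge2. \tag{5}$$

*In that case $K_m=E_{1,h_m}$, and with $n=m+1$,*

$$h_m=\frac{3t_1}{3+ma_{11}}\in(0,1),\qquad \min_K\mathrm{MISE}(\tilde f_K)=\frac1n\Big(1-r_0-\frac{2t_1^2}{3+ma_{11}}\Big). \tag{6}$$

*Condition (5) holds for some $m$ if and only if $\inf_{j\ge2}D_j>0$. Once it holds, it holds for all larger $m$.*

Condition (5) consists of infinitely many inequalities. For the usual count models, the first one decides.

**Theorem 2** *Let $f$ be non-degenerate.*

*(i) Suppose that $f$ is $\mathrm{PF}_3$ and not geometric, or that $f$ is negative binomial with $\alpha>1$. Then $D_2>0$, and $E_{1,h_{n-1}}$ minimises the MISE among all kernels if and only if*

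$$n\ \ge\ 1+\frac{1-r_0-2r_1+3r_2}{t_1a_{12}-t_2a_{11}} . \tag{7}$$

*(ii) If $f$ is geometric, or negative binomial with $\alpha\le1$, then $K_m$ is positive on the whole of $\mathbb Z$ for every $m$.*

*(iii) There are non-geometric $\mathrm{PF}_2$ distributions for which $\kappa(m)>1$ for every $m$.*

In particular, the three-point kernel is eventually optimal for a negative binomial target exactly when its shape exceeds one.

### 3.2 The optimal window at every sample size

For $k\ge1$, let $P_k(m)$ be the determinant of order $k+1$ with entries $2+\mathbf 1_{i=j}+ma_{ij}$ in the columns $j\le k$, and entries $t_i$ in the last column. It is a polynomial of degree at most $k$, and $P_1(m)=N_2-mD_2$. Let

$$m_k=\inf\{m\ge0:P_k(m)=0\},\qquad \inf\emptyset=\infty,\qquad m_0=\infty .$$

**Theorem 3** *Let $f$ be non-degenerate and $\mathrm{PF}_\infty$.*

*(i) For every $m$, $K_m(j)$ is strictly decreasing in $j\ge0$ as long as it is positive, and remains zero afterwards.*

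*(ii) If $\Pr(|X_1-X_2|>k)>0$, then $P_k(0)>0$ and all roots of $P_k$ are real and positive. Otherwise $m_k=0$.*

*(iii) For all $k\ge1$ and $m\ge0$,*

$$\kappa(m)\le k\iff m\ge m_k .$$

*Consequently $m_1\ge m_2\ge\cdots$, and $\kappa$ is non-increasing. For $m_k\le m<m_{k-1}$, the support of $K_m$ is $I_k$ and its weights solve (4).*

*Remark 1* No kernel $E_{k,h}$ with $k\ge2$ is exactly optimal, whatever $f$ and $m$. Indeed, for a symmetric kernel $K$, the Fourier transforms satisfy $\hat G_K=\hat r\,(m+1-m\hat K)\ge\hat r\ge0$. Hence

$$6G_K(0)-8G_K(1)+2G_K(2)=\frac1{2\pi}\int_{-\pi}^\pi(2-2\cos\theta)^2\,\hat G_K(\theta)\,d\theta>0 .$$

By (2), the left side would vanish if $K=E_{k,h}$ were optimal.

The wider parabolas do appear as limits of optimal kernels.

**Proposition 2** *Let $f$ be Poisson with mean $\mu\to\infty$. For each fixed $k\ge1$,*

$$\frac{m_k}{\mu^{5/2}}\longrightarrow\gamma_k=\frac{160\sqrt\pi}{k(k+1)(k+2)(2k+1)(2k+3)} .$$

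*Put $\gamma_0=\infty$. If $m/\mu^{5/2}$ converges to a point of $(\gamma_k,\gamma_{k-1})$, then eventually $\kappa(m)=k$, and $K_m$ converges to one of the kernels $E_{k,h}$.*

## 4 Cross-validated kernel estimator

The kernel $K_m$ depends on the unknown $f$. Least-squares cross-validation is normally used to select a bandwidth, but its criterion

$$CV(K)=\sum_{x\in\mathbb Z}\tilde f_K(x)^2-\frac2{n(n-1)}\sum_{i\ne l}K(X_i-X_l)$$

can be minimised over all kernels. Let $\tilde r,\tilde t_j,\tilde a_{ij},\tilde D_j$ be the quantities above, computed from $\tilde f_\delta$ in place of $f$.

**Proposition 3** *Suppose that $\inf_{j\ge2}D_j>0$, as is the case under the assumptions of Theorem 2(i). There is $\eta>0$ such that, for all large $n$ and with probability at least $1-e^{-\eta n}$, the unique minimiser of $CV$ among all kernels is $E_{1,h_{cv}}$, where*

$$h_{cv}=\frac{3\tilde t_1}{(n-1)\,\tilde a_{11}} .$$

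*Almost surely, this holds for all large $n$, and $h_{cv}/h_{n-1}\to1$.*

For these targets, a search over infinitely many weights thus ends up returning the one-parameter estimator of Senga Kiessé and Durrieu (2020).

## 5 Numerical illustration

We evaluate the formulas for the Poisson distribution with mean 2, which is the simulation model of Senga Kiessé and Durrieu (2020). Here

$$(r_0,\dots,r_5)\approx(0.207002,\ 0.178751,\ 0.117627,\ 0.061124,\ 0.025940,\ 0.009244),$$

$$P_1(m)\approx0.78838-0.037880\,m,\qquad P_2(m)\approx0.50587-0.129899\,m+0.00062034\,m^2 .$$

Thus $m_1\approx20.8$ and $m_2\approx3.97$. The optimal kernel has five points for $5\le n\le21$ and three points for all $n\ge22$.

The three-point family therefore contains the exact optimum at every sample size of that study except $n=15$. At $n=15$, the optimum is approximately $(0.026,0.270,0.409,0.270,0.026)$. Table 1 gives the values of (6) at the other sizes.

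**Table 1** Optimal bandwidth and exact MISE ($\times10^3$, summed over $\mathbb Z$) for the Poisson pmf with mean 2.

| Sample size $n$ | 25 | 50 | 75 | 100 | 250 | 500 |
|---|---|---|---|---|---|---|
| $h_{n-1}$ | 0.817 | 0.701 | 0.614 | 0.546 | 0.328 | 0.197 |
| MISE, best kernel | 10.54 | 6.78 | 5.27 | 4.39 | 2.32 | 1.33 |
| MISE, frequency estimator | 31.72 | 15.86 | 10.57 | 7.93 | 3.17 | 1.59 |

## 6 Concluding comments

The three-point kernel was derived from an approximation. Beyond the threshold (7), it is nevertheless exactly optimal for Poisson, binomial and hypergeometric targets, and for negative binomial targets with shape larger than one.

Optimality here is among non-random, non-negative convolution kernels, with the error summed over $\mathbb Z$. It does not cover signed kernels or kernels whose shape varies with $x$. Proposition 3 identifies the kernel that cross-validation selects, but does not assert that the resulting estimator has the risk (6). We do not know whether $\mathrm{PF}_3$ alone makes the optimal window monotone in $n$.

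## A Appendices: Proofs

### A.1 Proof of Proposition 1

For $K,K'\in\ell^2$,

$$Q_m(K')-Q_m(K)=\|K'-K\|^2+m\|f*(K'-K)\|^2-2\langle K'-K,G_K-K\rangle . \tag{8}$$

The set $\mathcal C=\{K\ge0:\sum K\le1\}$ is closed and convex in $\ell^2$. So $Q_m$ has a unique minimiser $K$ on $\mathcal C$, and $K$ maximises $\langle\cdot,G_K-K\rangle$ over $\mathcal C$.

Let $c=\sup(G_K-K)$. This is non-negative because $G_K-K$ vanishes at infinity. Then

$$c\le\langle K,G_K-K\rangle\le c\sum K\le c .$$

Hence $G_K-K=c$ on the support of $K$, which gives (2), and also $c\,(1-\sum K)=0$. If $c=0$, then $K\ge G_K$, so $\sum K\ge m+1-m\sum K$. In both cases $\sum K=1$, and $K$ is a kernel.

Conversely, if a kernel $K$ satisfies (2), then $G_K-K\le c$, with equality on the support of $K$. The last inner product in (8) is then non-positive for every kernel $K'$, so $K=K_m$.

Symmetry follows from uniqueness. For continuity, note that $Q_m(K')-Q_m(K_m)\ge\|K'-K_m\|^2$, and that $Q_m(K)$ is continuous in $(m,r)$ uniformly over kernels $K$. ■

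### A.2 Proof of Theorem 1

We have $r_1<r_0<1$, so $0<t_1<1$. By (3), the best symmetric kernel on $I_1$ is $K=\delta-wb_1$, with

$$w=\frac{t_1}{3+ma_{11}}\in(0,1/3).$$

This gives $\kappa(m)\ge1$, and it gives (6) when $\kappa(m)=1$.

For this $K$ we have $G_K=r+mw\,r*b_1$. Put $c=G_K(0)-K(0)$. Since $(r*b_1)(0)-(r*b_1)(j)=a_{1j}$,

$$G_K(j)-c=t_j-w(2+ma_{1j})=\begin{cases}w,&j=1,\\[2pt] (N_j-mD_j)/(3+ma_{11}),&j\ge2.\end{cases} \tag{9}$$

By Proposition 1, $K=K_m$ if and only if (5) holds.

Since $0\le N_j\le3$, the condition $\inf D_j>0$ implies (5) for large $m$. Conversely, suppose that (5) holds. If $\Pr(|X_1-X_2|\ge2)>0$, then $\inf N_j>0$, and so $\inf D_j>0$. Otherwise $f$ is carried by two adjacent points, and direct calculation gives $D_2=5r_1^2$ and $D_j=2r_1^2$ for $j\ge3$. In both cases $\inf D_j>0$, so (5) persists as $m$ increases. ■

### A.3 Three lemmas

For a finite sequence $v$, let $S^-(v)$ be its number of sign changes after zeros are deleted. Let $S^+(v)$ be the largest number obtainable by assigning signs to the zeros. For infinite sequences, take the supremum over finite windows.

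We use two classical facts about a finite matrix $A$ (Karlin, 1968, Chapter 5; Pinkus, 2010, Chapter 3).

- **(V1)** If all minors of $A$ are non-negative, then $S^-(Av)\le S^-(v)$. If equality holds and $Av\neq0$, the first non-zero entries of $Av$ and $v$ have the same sign.
- **(V2)** If all minors of $A$ are positive and $v\ne0$, then $S^+(Av)\le S^-(v)$. If equality holds and the last entry of $Av$ is non-zero, it has the sign of the last non-zero entry of $v$.

We say that a symmetric sequence $G$ has property (U) if

$$0\le i<j\ \text{ and }\ G(j)>0\quad\Longrightarrow\quad G(i)>G(j). \tag{U}$$

**Lemma 1** *Let $f$ be $\mathrm{PF}_3$. If $v$ is symmetric, summable and non-positive away from the origin, then $G=r*v$ has property (U).*

*Proof.* The pmf $r$ is $\mathrm{PF}_3$. Suppose that $0\le i<j$ and $G(i)\le G(j)=g$, with $g>0$. Since $r$ is strictly positive definite, there is a finitely supported $\psi$ such that $r*\psi$ takes the values $1,-1,1$ at the points $-j,i,j$.

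For small $\varepsilon>0$, the bounded sequence $v'=v-g+\varepsilon\psi$ is negative away from the origin. Moreover, $r*v'=G-g+\varepsilon\,r*\psi$ has signs $+,-,+$ at the three points. These signs persist when $v'$ is truncated to a large window.

Now apply (V1) to the three corresponding rows of $(r_{x-y})$. Since $S^-(v')\le2$, the truncated $v'$ must have two sign changes and begin with a positive entry. This is impossible, because it has at most one positive entry. ■

For the negative binomial pmf, put $z=\cos^2(\theta/2)$ and $\tau=4q/(1+q)^2\in(0,1)$. Then

$$\hat r(\theta)=\Big(\frac{1-\tau}{1-\tau z}\Big)^\alpha=\sum_{l\ge0}\pi_lz^l,\qquad \pi_l=\binom{\alpha+l-1}{l}(1-\tau)^\alpha\tau^l . \tag{10}$$

Here $z^l$ is the Fourier transform of the pmf $B_l(j)=4^{-l}\binom{2l}{l+j}$.

**Lemma 2** *If $f$ is negative binomial with $\alpha>1$, then $G=r+\beta\,r*b_1$ has property (U) for every $\beta\ge0$.*

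*Proof.* Since $\hat b_1=4(1-z)$, we have $G=\sum_lg_lB_l$, where $g_l=(1+4\beta)\pi_l-4\beta\pi_{l-1}$ and $\pi_{-1}=0$. For $j\ge0$, put $d_l(j)=B_l(j)-B_l(j+1)$. This is positive for $j\le l$ and zero for $j>l$. A calculation with factorials gives

$$d_l(j+1)=\lambda_{l,j}\,d_l(j),\qquad \lambda_{l,j}=\frac{2j+3}{2j+1}\cdot\frac{(l-j)_+}{l+j+2},$$

and $\lambda_{l,j}$ is non-decreasing in $l$. Let $\Delta(j)=G(j)-G(j+1)=\sum_lg_ld_l(j)$.

If all $g_l$ are positive, then $\Delta>0$ and (U) holds. Otherwise, let $l_0$ be the first index with $g_{l_0}\le0$. The ratio $\pi_{l-1}/\pi_l=l/(\tau(\alpha+l-1))$ increases with $l$, so $g_l\le0$ for all $l\ge l_0$. Thus $g_l(\lambda_{l,j}-\lambda_{l_0,j})\le0$ for all $l$, which gives

$$\Delta(j+1)\le\lambda_{l_0,j}\,\Delta(j).$$

Hence, once $\Delta$ is non-positive, it stays so. From that point on, $G$ is non-decreasing with limit zero, and so is non-positive. This proves (U). ■

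**Lemma 3** *If $f$ is non-degenerate and $\mathrm{PF}_2$, and $r_1^2=r_0r_2$, then $f$ is geometric.*

*Proof.* For $x<y$, let $W(x,y)=f(x+1)f(y)-f(x)f(y+1)\ge0$. The Cauchy–Binet formula gives

$$r_1^2-r_0r_2=\sum_{x<y}W(x,y)\,W(x-1,y-1).$$

Call $s$ a *kink* if $f(s)^2>f(s-1)f(s+1)$. The last mode is a kink, and so is every endpoint of the support. By log-concavity, $W(x,y)>0$ whenever $J=\{x+1,\dots,y\}$ lies in the support and contains a kink. Since the sum vanishes, $J$ and $J-1$ never both have this property.

Two kinks $s<s'$ are excluded by taking $J=\{s+1,\dots,s'\}$. A kink $s$ with both neighbours in the support is excluded by taking $J=\{s,s+1\}$. So there is exactly one kink, and it is an endpoint. The support is then a half-line on which successive ratios are constant. ■

### A.4 Proof of Theorem 2

*(i)* By Lemmas 1 and 2, $G^\beta=r+\beta\,r*b_1$ has property (U) for every $\beta\ge0$. Its sum is one.

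First take $\beta=t_1/a_{11}$. For any $f$, this choice gives

$$G^\beta(0)-G^\beta(1)=1,\qquad G^\beta(1)-G^\beta(j)=D_j/a_{11}\quad(j\ge2). \tag{11}$$

It follows that $3G^\beta(1)+2\sum_{j\ge2}G^\beta(j)=0$.

Suppose that $G^\beta(1)\le0$. By (U), all terms of this last identity are non-positive, so all of them vanish. Thus $(1+2\beta)r_j=\beta(r_{j-1}+r_{j+1})$ for $j\ge1$. The bounded solutions of this recurrence on $j\ge0$ are geometric sequences, so $r_1^2=r_0r_2$. By Lemma 3, $f$ is geometric, contrary to the assumption.

Therefore $G^\beta(1)>0$, and (U) gives $G^\beta(1)>G^\beta(2)$. By (11), $D_2>0$.

Inequality (7) reads $mD_2\ge N_2$, and it is necessary by Theorem 1. Suppose that it holds, and take $K$ and $c$ as in (9). Then $G_K=G^{mw}$ has property (U), and $G_K(2)\le c$.

If $c<0$, then (U) gives $G_K(j)\le0$ for all $j\ge2$, whence $1=\sum G_K\le1+3c<1$. So $c\ge0$. If now $G_K(j)>c$ for some $j>2$, then (U) gives $G_K(2)>c$, a contradiction. By (9), condition (5) holds.

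*(ii)* The problem depends on $f$ only through $r$, so we may assume (10) with $\alpha\le1$. Consider the Watson–Leadbetter transform

$$\hat K=\frac{(m+1)\hat r}{1+m\hat r}=\frac{m+1}{m+(1-\tau)^{-\alpha}(1-\tau z)^\alpha}.$$

We have $(1-\tau z)^\alpha=1-\sum_{l\ge1}s_lz^l$, with $s_l\ge0$, $s_1>0$ and $\sum s_l<1$. Expanding a geometric series shows that $\hat K$ is a power series in $z$ with positive coefficients. They sum to one, as is seen at $z=1$.

So $K$ is a mixture of all the $B_l$, and is a kernel that is positive everywhere. It satisfies $G_K=K$, which is (2) with $c=0$.

*(iii)* Let $\varphi$ be the probability density on $[0,\infty)$ proportional to $e^{-(y-2)^2/2}$. Then

$$\varphi'(0)=2\varphi(0),\qquad\varphi''(0)=3\varphi(0),\qquad\varphi(0)<1 .$$

Let $f(x)$ be proportional to $\varphi(x/L)$ on the integers $x\ge0$. This pmf is log-concave and not geometric.

The sequence $\rho=r*b_1$ satisfies $\rho_j=\sum_xg(x)g(x+j)$, where $g(x)=f(x)-f(x-1)$. Let $L\to\infty$, with $j\ge1$ and $j/L\to s\ge0$. Separating the term $x=0$ and using Riemann sums, we get

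$$Lr_j\to R(s)=\int_0^\infty\varphi(y)\varphi(y+s)\,dy,$$

$$L^3\rho_j\to T(s)=\varphi(0)\varphi'(s)+\int_0^\infty\varphi'(y)\varphi'(y+s)\,dy .$$

Also $t_1\to1$ and $L^2a_{11}=L^2(\rho_0-\rho_1)\to\varphi(0)^2$. With $\beta=t_1/a_{11}$, it follows that

$$LG^\beta(j)\to\Gamma(s)=R(s)+T(s)/\varphi(0)^2 .$$

The right derivative of $\Gamma$ at zero is

$$-\frac{\varphi(0)^2}2+\frac{\varphi(0)\varphi''(0)-\varphi'(0)^2/2}{\varphi(0)^2}=1-\frac{\varphi(0)^2}2>0 .$$

Fix $s>0$ with $\Gamma(s)>\Gamma(0)$, and let $j=\lfloor sL\rfloor$. For large $L$ we have $G^\beta(j)>G^\beta(1)$, so $D_j<0$ by (11). By Theorem 1, condition (5) fails for every $m$. ■

### A.5 Proof of Theorem 3

Part (i) follows from (2) and Lemma 1, applied to $v=(m+1)\delta-mK_m$. We prove (ii) and (iii) in five steps.

**Step 1: signed solutions on a window.** Let $K^{(k)}$ be the possibly signed sequence on $I_k$ given by (4). The system (4) says that $G_{K^{(k)}}-K^{(k)}$ is constant on $I_k$. Call this constant $c_k$, and put

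$$u^{(k)}=G_{K^{(k)}}-c_k,\qquad e_k=K^{(k)}(k).$$

Both $e_k$ and $c_k$ are rational functions of $m$ without poles on $[0,\infty)$. We have $e_1>0$. By Cramer's rule, $e_{k+1}$ is $P_k$ divided by a positive determinant.

At $m=0$, we have on $I_k$

$$K^{(k)}=r-c_k,\qquad c_k=-\frac{\Pr(|X_1-X_2|>k)}{2k+1}. \tag{12}$$

Applying this with $k+1$ shows that $P_k(0)\ge0$, with equality exactly when $r$ vanishes outside $I_k$.

Let $H=K^{(k+1)}-K^{(k)}$, which has sum zero. The difference $u^{(k+1)}-u^{(k)}$ equals $-m\,r*H$ plus a constant. It also equals $H$ on $I_k$, and $e_{k+1}-u^{(k)}(k+1)$ at $\pm(k+1)$. Taking its inner product with $H$ gives

$$\|H\|^2+m\|f*H\|^2=2\,e_{k+1}\,u^{(k)}(k+1). \tag{13}$$

Thus $e_{k+1}$ and $u^{(k)}(k+1)$ have the same sign. If one of them vanishes, then $H=0$, so both vanish and $c_{k+1}=c_k$.

Suppose that $\kappa(m)=j<\infty$. By (i), the support of $K_m$ is $I_j$. By (2), $K_m=K^{(j)}$ and $u^{(j)}(j+1)\le0$. Hence $P_j(m)\le0$, and

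$$\kappa(m)=j\quad\Longrightarrow\quad m\ge m_j . \tag{14}$$

*In Steps 2 to 4, we assume that all minors of $(r_{x-y})$ are positive.*

**Step 2: four sign properties.** For every $j\ge1$:

- (a) at $m=0$, $e_j>0$ and $c_j<0$;
- (b) if $c_j=0$, then $e_je_{j+1}>0$;
- (c) if $e_{j+1}=0$, then $c_j=c_{j+1}\neq0$;
- (d) for large $m$, both $e_j$ and $c_j$ have the sign $(-1)^{j-1}$.

Property (a) follows from (12). Property (c) follows from (13) and (b).

*Proof of (b).* By (a), $m>0$. Write $K=K^{(j)}$ and $u=u^{(j)}$. As $c_j=0$, we have $u=r*v$ with $v=(m+1)\delta-mK$. The sequence $v$ has sum one and differs from $-mK$ in one entry. So (V2) gives

$$S^+(u)\le S^-(v)\le S^-(K)+2 . \tag{15}$$

In particular, the tail $(u(i))_{i>j}$ is not identically zero. Its sum is zero, because $u$ is symmetric and has sum one both on $\mathbb Z$ and on $I_j$. The tail therefore takes both signs.

Let $l\le j$ be the last index with $K(l)\ne0$, and let $\sigma$ be the sign of $K(l)=u(l)$. Suppose that $u(j)u(j+1)\le0$. Then $\sigma u(i)\le0$ for some $i$ with $l<i\le j+1$: take $i=j$ if $l<j$, and $i=j+1$ if $l=j$. The tail contains an index $i'$ with $\sigma u(i')>0$, and necessarily $i'>i$.

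This adds two changes to the count $S^+$ on the right of $l$. By symmetry, it adds two on the left of $-l$. So $S^+(u)\ge S^-(K)+4$, contradicting (15). Hence $u(j)u(j+1)>0$, and (13) gives (b).

*Proof of (d).* The matrix $(a_{il})_{i,l\le j}$ is positive definite. By (4), $mw_i$ therefore converges to a limit $\omega_i$ as $m\to\infty$, and $K^{(j)}\to\delta$. Let

$$v=\delta+\sum_{i=1}^j\omega_ib_i,\qquad y=r*v .$$

Then $c_j$ converges to a limit $c$, and $y=\delta+c$ on $I_j$. Since $\sum y=1$,

$$2\sum_{i>j}y(i)=-(2j+1)\,c . \tag{16}$$

Put $d(i)=y(i+1)-y(i)$ and $v'(i)=v(i+1)-v(i)$, so that $d=r*v'$. The sequence $v'$ is non-zero and is carried by the $2j+2$ points $-j-1,\dots,j$, with $v'(j)=\omega_j$. By (V2),

$$S^+(d)\le S^-(v')\le2j+1 . \tag{17}$$

We have $d(-1-i)=-d(i)$, $d(0)=-1$ and $d(i)=0$ for $1\le i\le j-1$. Assign the sign $(-1)^{i+1}$ to $d(i)$ for $-j\le i\le j-1$. This produces $2j-1$ changes and ends with the sign $-\sigma$, where $\sigma=(-1)^{j-1}$.

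By (17) and antisymmetry, at most one further change can occur on the right. So there are no indices $j\le i<i'$ with $\sigma d(i)>0>\sigma d(i')$. Thus, on $i\ge j$, the sequence $\sigma y(i)$ never decreases after an increase. It starts at $\sigma c$ and tends to zero, so

$$\sigma y(i)\le\max(\sigma c,0)\qquad(i\ge j).$$

If $\sigma c\le0$, then (16) forces $y(i)=0$ for all $i>j$, contradicting (17). Hence $\sigma c>0$.

By (16), $\sigma y(i)<0$ for some $i>j$, and so $\sigma d(i')>0$ for some $i'>j$. On the window $\{-i'-1,\dots,i'\}$, equality therefore holds throughout (17). All $2j+2$ entries of $v'$ are then non-zero, and by (V2) the last one, $\omega_j$, has the sign $\sigma$. Since $me_j\to\omega_j$ and $c_j\to c$, property (d) follows.

**Step 3: a Sturm count.** Fix $k$, and consider the chain

$$e_1,\ c_1,\ e_2,\ c_2,\ \dots,\ c_k,\ e_{k+1}.$$

By (a), each term has finitely many zeros. Away from these zeros, define

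$$V(m)=\sum_{j=1}^k\big(\mathbf 1_{e_jc_j>0}+\mathbf 1_{c_je_{j+1}<0}\big).$$

By (b) and (c), two consecutive terms never vanish together, and a vanishing inner term has two neighbours of the same sign. The two indicators involving that term then have sum one on both sides of its zero. Since $e_1>0$, the count $V$ can change only at a root of $P_k$. It does so only through $\mathbf 1_{c_ke_{k+1}<0}$, and so by at most one.

By (a), $V(0)=k$. By (d), $V(m)=2k$ for large $m$. As $P_k$ has degree at most $k$, it must have $k$ distinct positive roots, and $V$ increases by one at each. We record two consequences.

- (e) Just to the left of each root of $P_k$, we have $c_ke_{k+1}>0$.
- (f) If $V(m)$ is defined and $e_1,\dots,e_{k+1}$ are all positive at $m$, then $V(m)=k$, and hence $m<m_k$.

**Step 4: identification of the thresholds.** We show by induction that $m_k\le m_{k-1}$ and that $\kappa\le k$ on $[m_k,\infty)$. Since $r_1^2>r_0r_2$, the pmf $f$ is not geometric. The case $k=1$, with $m_1<\infty$, is therefore Theorem 2(i).

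Let $k\ge2$, and put $m^\circ=\sup\{m:\kappa(m)>k\}$. The induction hypothesis gives $m^\circ\le m_{k-1}$. Since $K_0=r$ is positive everywhere, continuity gives $m^\circ>0$. By continuity from the right, $K_{m^\circ}$ vanishes outside $I_k$.

Write $u_m=G_{K_m}-c(m)$, where $c(m)\ge0$ is the constant in (2). By Proposition 1, $u_m$ is continuous in $m$. By part (i), $u_m>0$ on $I_{k+1}$ along a sequence $m\uparrow m^\circ$. Hence $u_{m^\circ}\ge0$ on $I_{k+1}$, and so $u_{m^\circ}=K_{m^\circ}$ there. At $m^\circ$ we thus have

$$K_{m^\circ}=K^{(k)}=K^{(k+1)},\qquad e_{k+1}=0,\qquad c_k=c(m^\circ)\ge0 .$$

By (c), $c_k>0$ at $m^\circ$. By (e), $e_{k+1}>0$ just to the left of $m^\circ$. The terms $e_1,\dots,e_k$ are also positive there, because $m^\circ\le m_{k-1}\le\dots\le m_1$. By (f), $m^\circ\le m_k$. Since $m^\circ$ is a root of $P_k$, we get $m^\circ=m_k$, which completes the induction.

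Together with (14), this proves (ii) and (iii) when all minors are positive.

**Step 5: the general case.** Suppose first that $r$ vanishes outside $I_k$. Then $m_k=0$ by Step 1. Also $G_{K_m}\le0$ outside $I_k$, so (2) gives $\kappa(m)\le k$ for all $m$.

Otherwise, $P_j(0)>0$ for all $j\le k$. Let $f^\varepsilon$ be the convolution of $f$ with the Poisson pmf of mean $\varepsilon$; it is $\mathrm{PF}_\infty$. Then $r^\varepsilon=r*s^\varepsilon$, where $s^\varepsilon$ is a transition probability of the continuous-time simple random walk.

By Karlin and McGregor (1959), each minor of $(s^\varepsilon_{x-y})$ is the probability that independent walks pass from one ordered configuration to another without meeting. It is therefore positive. The minors of $(r_{x-y})$ are non-negative, and its principal minors are positive. By the Cauchy–Binet formula, all minors of $(r^\varepsilon_{x-y})$ are positive. Steps 2 to 4 thus apply to $f^\varepsilon$.

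Let $\varepsilon\to0$, so that $r^\varepsilon\to r$ in $\ell^1$. For $j\le k$, the polynomials $\lambda^jP_j^\varepsilon(1/\lambda)/P_j^\varepsilon(0)$ are monic of degree $j$, have positive roots, and converge coefficientwise. Hence

$$P_j(m)=P_j(0)\prod_{i=1}^j(1-\lambda_im)\quad\text{with }\lambda_i\ge0,\qquad m_j^\varepsilon\to m_j\in(0,\infty].$$

This proves (ii), and shows that $m_k\le m_j$ for $j\le k$. By (14), $\kappa(m)\le k$ implies $m\ge m_k$.

Conversely, if $m>m_k$, then $K_m^\varepsilon$ vanishes outside $I_k$ for small $\varepsilon$. By Proposition 1, so does $K_m$. The case $m=m_k$ follows by continuity in $m$. ■

### A.6 Proof of Proposition 2

Here $\hat r(\theta)=e^{-2\mu(1-\cos\theta)}$. As $\mu\to\infty$, we have $t_j\to1$, and Laplace's method gives

$$a_{ij}=\frac1\pi\int_{-\pi}^\pi(1-\cos i\theta)(1-\cos j\theta)\,\hat r(\theta)\,d\theta\ \sim\ \frac{3\,i^2j^2}{16\sqrt\pi}\,\mu^{-5/2}.$$

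When $ma_{11}\to x$, the matrix of (4) converges to the positive definite matrix $(2+\mathbf 1_{i=j}+x\,i^2j^2)$. The limiting system reads

$$K(i)=K(0)-\frac{x\,i^2}{2}\sum_{j\in\mathbb Z}j^2K(j) \tag{18}$$

on the window.

The polynomials $x\mapsto P_k(x/a_{11})$ converge coefficientwise. Their limit is positive at zero. It is affine in $x$, because $x$ multiplies a matrix of rank one.

To find its root, put $L=k+1$ and $Z=L(4L^2-1)/3$. The kernel $(L^2-j^2)/Z$ on $I_L$ vanishes at $L$ and has variance $(L^2-1)/5$. It solves (18) on $I_L$ when $x$ equals

$$x_k=\frac{30}{L(L^2-1)(4L^2-1)} .$$

So the limit polynomial is a positive multiple of $1-x/x_k$. The reciprocal roots converge as in Step 5 above, which gives $m_ka_{11}\to x_k$. This is the first assertion.

Now suppose that $ma_{11}\to x\in(x_k,x_{k-1})$, with $x_0=\infty$. By Theorem 3, eventually $\kappa(m)=k$, and $K_m$ converges to the solution of (18) on $I_k$. This limit is a kernel. Its value at $k$ is $1/(3+x)$ if $k=1$, and has the sign of $1-x/x_{k-1}$ if $k\ge2$. It is thus positive at $k$, and by (18) it is a strictly concave parabola. By Example 1, it is one of the kernels $E_{k,h}$. ■

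### A.7 Proof of Proposition 3

With $m=n-1$, we have

$$m\,CV(K)=m\langle K,\tilde r*K\rangle-2n\langle K,\tilde r\rangle+2K(0).$$

Put $H_K=n\tilde r-m\,\tilde r*K-\delta$. Then

$$m\big(CV(K')-CV(K)\big)=m\|\tilde f_\delta*(K'-K)\|^2-2\langle K'-K,H_K\rangle . \tag{19}$$

Suppose that $h_{cv}\in(0,1)$ and that $\tilde D_j\ge0$ for all $j\ge2$. For $K=E_{1,h_{cv}}$,

$$H_K=\tilde r+(\tilde t_1/\tilde a_{11})\,\tilde r*b_1-\delta .$$

By (11) applied to $\tilde f_\delta$, the sequence $H_K$ is constant on $I_1$ and no larger elsewhere. So the inner product in (19) is non-positive for every kernel $K'$.

The norm in (19) is positive for $K'\ne K$, because the Fourier transform of $\tilde f_\delta$ is a non-zero trigonometric polynomial. Thus $K$ is the unique minimiser of $CV$.

It remains to bound the probability of the two conditions. We have $\sup_j|\tilde r_j-r_j|\le2\|\tilde f_\delta-f\|$. The quantities $t_1$, $a_{11}$ and $D_j$ are Lipschitz functions of $r$ in the supremum norm, uniformly in $j$. So there is $\varepsilon>0$ such that, for large $n$, both conditions hold whenever $\|\tilde f_\delta-f\|\le2\varepsilon$.

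Now $\mathbb E\|\tilde f_\delta-f\|\le n^{-1/2}$, and changing one observation changes this norm by at most $\sqrt2/n$. The bounded differences inequality (McDiarmid, 1989) gives

$$\Pr\big(\|\tilde f_\delta-f\|>2\varepsilon\big)\le e^{-n\varepsilon^2}\qquad(n\ge\varepsilon^{-2}).$$

This bound holds for every $\varepsilon>0$. The almost sure statements follow from the Borel–Cantelli lemma and (6). ■
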